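# Nested particle filters with scheduled jittering: long-horizon error bounds for smooth, mixing and identifiable state-space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested particle filter of Crisan and Míguez approximates the posterior of a static parameter in $\mathbb R^d$ using $N$ parameter particles, each with $M$ state particles. Its $L_p$ error is known to be at most $c_t/\sqrt N+\bar c_t/\sqrt M$, with constants that grow exponentially in the time $t$. We jitter only at geometrically spaced times, on the scale of the posterior, and optionally correct the output with one signed mark per particle. The cost per observation remains $O(NM)$. We assume a strongly mixing model that is $2m$ times differentiable in the parameter, and a fixed observation sequence that identifies the parameter. Let $\alpha=2m/(4m+\max\{d-2,0\})$. For all $M\ge1$, $p\ge1$ and $\delta>0$, the $L_p$ error is $O(\sqrt t\,N^{-\alpha+\delta})$ for bounded test functions. For Lipschitz functions of the parameter it is $O(N^{-\alpha+\delta})$, even with the supremum over all times inside the norm. Thus infinitely smooth models admit exponents arbitrarily close to $1/2$ in every dimension. Without marks, and tuned to the horizon, the filter is consistent for bounded test functions over $N^{1-\eta}$ steps, for any $\eta>0$. In contrast, for $d\ge4$ the original mixture kernel fails after about $N^{2/d}$ steps.

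## 1. Introduction

### 1.1. Problem statement

Let $\{X_t\}$ be a Markov chain observed through a noisy sequence $\{Y_t\}$, and let the laws of both depend on an unknown constant $\Theta\in\mathbb R^d$. We wish to approximate the posterior $\mu_t$ of $\Theta$, and the joint posterior $\pi_t$ of $(\Theta,X_t)$, with the same amount of work for every observation. The question studied here is how long a fixed number of particles can keep such an approximation accurate. The difficulty is that $\mu_t$ has width about $t^{-1/2}$, so a fixed sample of $N$ parameter values cannot resolve it beyond $t\approx N^{2/d}$.

### 1.2. Particle filters and parameter estimation

The usual remedy is to perturb, or jitter, the parameter particles (Gordon et al., 1993; Kitagawa, 1998; Liu and West, 2001). Kantas et al. (2015) give a survey. Without such moves, the asymptotic variance in static models grows polynomially in $t$, with a degree that increases with $d$ (Chopin, 2004). With them, the target is distorted.

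General time-uniform results for particle filters rely on the signal forgetting its past (Del Moral and Guionnet, 2001; Le Gland and Oudjane, 2004; Del Moral and Gerber, 2026), which a static coordinate does not do. Chen et al. (2024) show that suitably vanishing artificial dynamics lead to the true parameter. Their Monte Carlo bound is $C_t/\sqrt N$, with no control of the growth of $C_t$.

### 1.3. Nested and non-recursive methods

The SMC$^2$ method (Chopin et al., 2013) avoids distortion through moves that reprocess all past data. Papavasiliou (2006) attaches a particle filter to each point of a fixed parameter sample. The nested particle filter of Crisan and Míguez (2018) adds jittering and resampling to this construction and stays recursive. Their main theorem states that, for fixed observations and bounded $h$,
$$\|(h,\mu_t^{N,M})-(h,\mu_t)\|_p\le\frac{c_t\|h\|_\infty}{\sqrt N}+\frac{\bar c_t\|h\|_\infty}{\sqrt M}.\tag{1.1}$$
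The constants in their proof at least double at each step, so (1.1) is informative for $t=O(\log N)$.

Crisan and Míguez (2017) give a time-uniform version. As stated in the arXiv text, it assumes that the Bayes recursion for $\Theta$ forgets its initial law, uniformly over all initial laws. Every Dirac measure is a fixed point of that recursion, so the assumption fails once there are two parameter values. Ichard and Vergé (2015) study a related algorithm for a parameter with its own dynamics.

### 1.4. Contributions

We keep the propagation, weighting and resampling steps of the nested filter and change when, and how far, the particles are jittered. For smooth, strongly mixing models and data that identify the parameter, we obtain three results.

- For bounded test functions we replace (1.1) by $C\sqrt t\,N^{-\alpha+\delta}$, with $C$ independent of $t$ and $M$. The exponent $\alpha$ tends to $1/2$ as the smoothness increases, whatever the dimension.
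- For Lipschitz functions of the parameter, the largest error over the infinite run is $O(N^{-\alpha+\delta})$ in every $L_p$.
- We prove two lower bounds. The proposed scheme cannot improve on $\sqrt{t/N}$ for bounded test functions. For $d\ge4$, the mixture kernel of Crisan and Míguez cannot have a time-uniform exponent above $1/d$.

With the ordinary empirical estimator, $\alpha=2/(d+2)$ for $d\ge2$. Larger exponents use the signed marks.

Several ingredients are known. The marks are the higher-order kernels of density estimation (Parzen, 1962; Tsybakov, 2009). Jittering on the scale of the posterior is used by Liu and West (2001), and rejuvenation at increasingly sparse times by Chopin (2002) and Gerber and Heine (2021). Independence of $M$ comes from the unbiasedness that underlies SMC$^2$ and island filters (Del Moral, 2004; Vergé et al., 2015). What is new is the joint, non-asymptotic control of distortion and sampling error over long horizons.

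### 1.5. Organisation of the paper

Sections 2 and 3 describe the model and the algorithm. Section 4 summarises the results and Section 5 proves them. Section 6 gives an example and Section 7 concludes. The appendices contain the proofs that involve only the exact model.

## 2. Background

### 2.1. Notation and preliminaries

- We write $(f,\mu)=\int f\,d\mu$, and $I_A$ for the indicator of $A$.
- The Euclidean norm is $|\cdot|$, the supremum norm is $\|\cdot\|_\infty$, and the total variation norm is $\|\cdot\|$.
- Except in Proposition 1, Section 6 and Appendix B, the observations are fixed. Probabilities and the norms $\|\cdot\|_p$ then refer to the randomness of the algorithm, as in (1.1).
- The letters $c,C$ denote positive constants that may change from line to line. Unless they carry a subscript, they do not depend on $N$, $M$, time, the test function or the bandwidth $\sigma$ introduced below.

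### 2.2. State-space Markov models in discrete time

The parameter has prior $\mu_0$ on a compact convex set $D\subset\mathbb R^d$. Given $\Theta=\theta$, the state has initial law $\tau_0$ and transition kernels $\tau_{t,\theta}$. The likelihood of the observation $y_t$ is $g_{t,\theta}(x)$. Define
$$Q_{t,\theta}f(x)=\int g_{t,\theta}(x')f(x')\,\tau_{t,\theta}(dx'|x).$$
The conditional filters and predictive likelihoods are given by $\phi_{0,\theta}=\tau_0$ and
$$u_t(\theta)=(Q_{t,\theta}1,\phi_{t-1,\theta}),\qquad (f,\phi_{t,\theta})=\frac{(Q_{t,\theta}f,\phi_{t-1,\theta})}{u_t(\theta)}.\tag{2.1}$$
With $z_t=(u_1\cdots u_t,\mu_0)$, the posterior measures are
$$\mu_t(d\theta)=z_t^{-1}u_1(\theta)\cdots u_t(\theta)\,\mu_0(d\theta),\qquad\pi_t(d\theta,dx)=\mu_t(d\theta)\,\phi_{t,\theta}(dx).$$
For a parameter path $\vartheta=(\vartheta_k)$ in $D$ we write $Q^\vartheta_{k,l}=Q_{k+1,\vartheta_{k+1}}\cdots Q_{l,\vartheta_l}$.

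## 3. Nested particle filter

### 3.1. Jittering

Fix $N\ge3$, a bandwidth $\sigma\in(0,1]$ and an integer $m\ge1$. Put $L=\lceil\log N\rceil$. The jittering times are
$$\mathcal J=\{L^2,L^3,L^4,\dots\}.$$
With $P_r$ the Legendre polynomials, let
$$K(\xi)=\prod_{i=1}^d\sum_{r=0}^{2m-1}(2r+1)P_r(0)P_r(\xi_i),\qquad\xi\in[-1,1]^d.$$
If $\xi$ is uniform on $[-1,1]^d$, orthogonality gives
$$E[K(\xi)\,q(\xi)]=q(0)\quad\text{for every polynomial $q$ of degree at most }2m-1.\tag{3.1}$$
For $m=1$ we have $K\equiv1$. For $m=2$ each factor is $(9-15\xi_i^2)/4$.

**Definition 1.** Jittering at time $t$ maps a parameter value and a mark, $(\theta,\omega)$, to $(\bar\theta,\bar\omega)$. If $t\notin\mathcal J$, the pair is unchanged. If $t\in\mathcal J$, draw $\xi$ uniformly on $[-1,1]^d$ and set
$$\bar\theta=\theta+\frac{\sigma}{\sqrt t}\,\xi,\qquad\bar\omega=\omega K(\xi).$$
If this $\bar\theta$ lies outside $D$, the move is rejected and $\bar\theta=\theta$.

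### 3.2. Recursive algorithm

**Algorithm 1.**

1. *Initialisation.* Draw independently $\theta_0^{(i)}\sim\mu_0$ and $x_0^{(i,j)}\sim\tau_0$, for $i\le N$ and $j\le M$. Set $\omega_0^{(i)}=1$.
2. *Recursive step.* At time $t\ge1$:
   - (a) Independently for each $i$, jitter $(\theta_{t-1}^{(i)},\omega_{t-1}^{(i)})$ to $(\bar\theta_t^{(i)},\bar\omega_t^{(i)})$. Draw $\bar x_t^{(i,j)}\sim\tau_{t,\bar\theta_t^{(i)}}(\cdot|x_{t-1}^{(i,j)})$ and compute $U_t^{(i)}=M^{-1}\sum_jg_{t,\bar\theta_t^{(i)}}(\bar x_t^{(i,j)})$. Resample these $M$ states multinomially in proportion to their likelihoods.
   - (b) Draw $N$ indices independently, with probabilities proportional to $U_t^{(i)}$. Copy the parameter, mark and resampled states of each chosen index to form $\{\theta_t^{(i)},\omega_t^{(i)},x_t^{(i,1:M)}\}_{i\le N}$.

We call a parameter particle, with its mark and states, an *island*. To estimate $(f,\pi_t)$, compute
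$$\frac{\sum_i\omega_t^{(i)}M^{-1}\sum_jf(\theta_t^{(i)},x_t^{(i,j)})}{\sum_i\omega_t^{(i)}}.\tag{3.2}$$
Let $\hat\pi_t(f)$ be the projection of this number onto the smallest interval containing all the values $f(\theta_t^{(i)},x_t^{(i,j)})$. If the denominator vanishes, take the midpoint of that interval.

**Remark 1.** The marks do not affect the motion or selection of particles. The particle system is that of Crisan and Míguez (2018, Algorithm 3) with a time-dependent kernel, and each step costs $O(NM)$. For $m=1$, $\hat\pi_t(f)$ is their estimator $(f,\pi_t^{N,M})$.

## 4. Summary of results

### 4.1. Convergence of the approximation errors in $L_p$

We assume the following, stated precisely as A.1–A.4 in Section 5.1.

- The state is strongly mixing, and the likelihoods are bounded above and away from zero.
- The model is $2m$ times continuously differentiable in $\theta$.
- The log-likelihood decays quadratically away from an interior point $\theta_*$, up to fluctuations of iterated-logarithm size.
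- The prior has a bounded density, which is smooth and positive near $\theta_*$.

Set
$$d_0=\max\{d-2,0\},\qquad\alpha=\frac{2m}{4m+d_0}.$$
Under these assumptions the next three results hold for all $M\ge1$, $p\ge1$ and $\delta>0$, with $C$ depending on $p$ and $\delta$.

**Result 1** (Theorem 1). If $\sigma=N^{-1/(4m+d_0)}$, then for all bounded $f$ and all $t\ge1$,
$$\|\hat\pi_t(f)-(f,\pi_t)\|_p\le C\|f\|_\infty\sqrt t\,N^{-\alpha+\delta}.$$

**Result 2** (Theorem 1). If $1\le T\le N$ and $\sigma=(T/N)^{1/(4m+d_0)}$, then for all bounded $f$,
$$\Big\|\max_{1\le t\le T}|\hat\pi_t(f)-(f,\pi_t)|\Big\|_p\le C\|f\|_\infty N^\delta(T/N)^\alpha.$$
Already for $m=1$, this gives consistency over $T=N^{1-\eta}$ steps for every $\eta\in(0,1)$.

**Result 3** (Theorem 2). If $\sigma=N^{-1/(4m+d_0)}$ and $h:D\to\mathbb R$ is 1-Lipschitz, then
$$\Big\|\sup_{t\ge1}|\hat\pi_t(h)-(h,\mu_t)|\Big\|_p\le CN^{-\alpha+\delta}.$$

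### 4.2. The role of jittering

Here is an informal account of the proof. Without jittering, only a fraction $(k/t)^{d/2}$ of the particles present at time $k$ remain relevant at time $t$. With the schedule above, a particle at time $k$ can still travel about $\sigma/\sqrt k$, so the fraction stays above roughly $\sigma^d$. Summing the resulting variances over $k$ gives about $t/(N\sigma^{d_0})$.

Each move is only a fraction $\sigma$ of the current posterior width. The distortion therefore has a Taylor expansion in $\sigma$ whose coefficients are $N^{o(1)}$ for all $t\le N$. The marks cancel its terms of degree below $2m$.

### 4.3. Comparison with the original scheme

Our assumptions are stronger than those behind (1.1), and our bounds lose a factor $N^\delta$. At a fixed time nothing is lost, as Remark 2 shows.

Over long horizons the change of kernel matters. Crisan and Míguez propose the mixture $(1-\epsilon_N)\delta_{\theta'}+\epsilon_N\kappa^{\theta'}$, with a fixed truncated Gaussian $\kappa^{\theta'}$ and $\epsilon_N\le N^{-1/2}$. Proposition 3 shows that, for $d\ge4$, this kernel satisfies neither Result 2 nor Result 3 for any $m$.

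## 5. Convergence analysis

We first study the model obtained by jittering the parameter, without Monte Carlo error. We then bound the fluctuations due to sampling and combine the two.

### 5.1. Assumptions

**A.1.** There is $a>1$ such that $\tau_{t,\theta}(\cdot|x)\ge a^{-1}\tau_{t,\theta}(\cdot|x')$ and $a^{-1}\le g_{t,\theta}(x)\le a$ for all $t,\theta,x,x'$.

**A.2.** The maps $\theta\mapsto\tau_{t,\theta}$ and $\theta\mapsto g_{t,\theta}$ are of class $C^{2m}$ on $D$, in the norms $\sup_x\|\cdot\|$ and $\|\cdot\|_\infty$ respectively. Their derivatives are bounded uniformly in $t$.

**A.3.** There are an interior point $\theta_*$ of $D$ and constants $c_*>0$, $C_*\ge1$ such that, for all $0\le k<l$ and $\theta\in D$,
$$\ell_{k,l}(\theta):=\sum_{j=k+1}^l\log\frac{u_j(\theta)}{u_j(\theta_*)}\le-c_*(l-k)|\theta-\theta_*|^2+b_l\sqrt l\,|\theta-\theta_*|,$$
where $b_l=C_*\sqrt{\log\log(l+16)}$.

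**A.4.** The prior has a bounded density $p_0$, which is positive and of class $C^{2m}$ near $\theta_*$.

Assumption A.3 concerns the data. It holds for typical data from an identifiable model.

**Proposition 1.** Let the model be time-homogeneous, with observation densities $g_\theta(y|x)$ for which A.1 and A.2 hold uniformly in $y$. Let $\mathsf P_\theta$ be the stationary law of $n_0$ consecutive observations. Suppose that, for some $n_0$ and some interior point $\theta_*$,
$$\|\mathsf P_\theta-\mathsf P_{\theta_*}\|\ge c|\theta-\theta_*|,\qquad\theta\in D.$$
Then almost every observation sequence generated under $\theta_*$ satisfies A.3, with $C_*$ depending on the sequence.

**Proof:** See Appendix B. $\Box$

Dividing $g_{t,\theta}$ by $u_t(\theta_*)$ changes neither the posterior nor the algorithm. After enlarging $a$, we may therefore assume that $u_t(\theta_*)=1$.

The next lemma is a version, for time-varying parameters, of known stability estimates for filter derivatives (see Tadić and Doucet, 2020).

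**Lemma 1.** Assume A.1 and A.2.

(i) For every parameter path, $Q^\vartheta_{k,l}1(x)\le a\,Q^\vartheta_{k,l}1(x')$.

(ii) Let $\vartheta_k+sv_k\in D$ for $0\le s\le1$. Define $\phi_k(s)$ and $u_k(s)$ by (2.1), with parameter $\vartheta_k+sv_k$ at step $k$. For $1\le r\le2m$, their derivatives in $s$ satisfy
$$\|\phi_t^{(r)}\|+|(\log u_t)^{(r)}|\le C\max_{k\le t}|v_k|^r,\qquad\sum_{k\le t}|(\log u_k)^{(r)}|\le C\sum_{k\le t}|v_k|^r.$$

**Proof:** See Appendix A. $\Box$

In the rest of this section A.1–A.4 hold and, in the lemmas, $N$ is sufficiently large. We write $x\lesssim y$ if $x\le N^{o(1)}y$. We call a quantity *negligible* if it is $O(N^{-r})$ for every $r$, and an event negligible if its probability is. Both notions are uniform in $M$, $\sigma$, times $t\le N$ and test functions bounded by one.

Define
$$J=|\mathcal J\cap[1,N]|,\qquad b=b_N,\qquad R=L^{2/3},\qquad S_t=\{\theta\in D:|\theta-\theta_*|\le R/\sqrt t\}.$$
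Since $J\le L/\log L$ and $b=O(\sqrt{\log L})$,
$$(J+1)b+bR+b^2=o(L),\qquad\text{while }e^{-cR^2}\text{ is negligible}.\tag{5.1}$$
Up to time $N$ all marks are bounded by $\omega_*:=\|K\|_\infty^J\lesssim1$.

Because $\theta_*$ is interior, A.3 gives $|\nabla\ell_{k,l}(\theta_*)|\le b_l\sqrt l$. Lemma 1 bounds the Hessian of each $\log u_j$, so
$$|\nabla\ell_{k,l}(\theta)|\le b_l\sqrt l+Cl|\theta-\theta_*|.\tag{5.2}$$
Integrating over a small ball of radius $c/\sqrt t$ yields $z_t\ge ct^{-d/2}e^{-b_t}$. By A.3, $\ell_{0,t}(\theta)\le-\frac12c_*t|\theta-\theta_*|^2$ whenever $|\theta-\theta_*|\ge2b_t/(c_*\sqrt t)$. Gaussian tail integration now gives
$$z_t\gtrsim t^{-d/2}\ \text{ and }\ \mu_t(S_t^c)\text{ is negligible},\qquad1\le t\le N,\tag{5.3}$$
$$\int|\theta-\theta_*|\,\mu_t(d\theta)\le\frac{Cb_t}{\sqrt t},\qquad t\ge1.\tag{5.4}$$

### 5.2. Jittering step

Call a path in $D$ *admissible* if it moves only at times $k\in\mathcal J$, and then by at most $\sqrt{d/k}$. Every jittered path is admissible. Let $k^+$ be the first jittering time strictly after $k$, so that $L^2\le k^+\le L^2(k+1)$. Summing a geometric series, every admissible path satisfies
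$$|\vartheta_l-\vartheta_k|\le C/\sqrt{k^+},\qquad l\ge k.\tag{5.5}$$

**Lemma 2.** For every admissible path, every $x$ and $0\le k<t\le N$,
$$\big|\log Q^\vartheta_{k,t}1(x)-\ell_{k,t}(\vartheta_t)\big|\le C\big((J+1)b+\sqrt t\,|\vartheta_t-\theta_*|\big).$$

**Proof:** Split $(k,t]$ into at most $J+1$ intervals $(k',l']$ on which the path is constant, cutting just before each jittering time. On such an interval $e^{\ell_{k',l'}(\vartheta_{l'})}$ is an average of $Q^\vartheta_{k',l'}1$. By Lemma 1(i), $\log Q^\vartheta_{k,t}1(x)$ therefore differs from $\sum\ell_{k',l'}(\vartheta_{l'})$ by at most $(J+1)\log a$.

By (5.2) and (5.5), replacing $\vartheta_{l'}$ with $\vartheta_t$ changes a summand by at most $C(b+\sqrt{l'}\,|\vartheta_t-\theta_*|)$. The sum of the numbers $\sqrt{l'}$ is at most $C\sqrt t$. $\Box$

For functions of $(\theta,\omega,x)$ define
$$\mathbf Q_kF(\theta,\omega,x)=E\big[\big(Q_{k,\bar\theta}F(\bar\theta,\bar\omega,\cdot)\big)(x)\big],$$
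where the expectation is over the jittering at time $k$. Given $t$ and $F$, set
$$h_k=\mathbf Q_{k+1}\cdots\mathbf Q_tF,\qquad\Gamma_t(F)=(h_0,\mu_0\otimes\delta_1\otimes\tau_0).\tag{5.6}$$
Thus $\Gamma_t$ is the unnormalised posterior of the jittered model.

**Lemma 3.** Let $1\le t\le N$. Then $\Gamma_t(1)\lesssim t^{-d/2}$, and $\Gamma_t(I_{S_t^c})$ is negligible. If $0\le F\le I_{S_t}(\theta)$, then
$$\|h_k\|_\infty\lesssim\min\Big\{1,\Big(\frac{k+1}{\sigma^2t}\Big)^{d/2}\Big\},\qquad0\le k\le t.\tag{5.7}$$

**Proof:** One jittering step at most doubles the supremum of a density, since the accepted and rejected moves each contribute at most that supremum. A jittered path started from $\mu_0$ thus has, at time $t$, a density bounded by $C2^J\lesssim1$. Write $r=|\theta-\theta_*|$. By Lemma 2, A.3 and (5.1), the parameter marginal of $\Gamma_t$ has density
$$\lesssim\exp(-c_*tr^2+Cb\sqrt t\,r)\lesssim\exp(-c_*tr^2/2).$$
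This proves the first two claims.

If $\vartheta_t\in S_t$, the same three facts give $Q^\vartheta_{k,t}1\lesssim1$. Hence
$$h_k(\theta,\omega,x)\lesssim\mathbb P(\vartheta_t\in S_t\mid\vartheta_k=\theta).$$
This proves (5.7) when $k^+>t$, because then $t\le L^2(k+1)$.

Now let $k^+\le t$, so that $t\ge L^2$. By (5.5), a path ending in $S_t$ stays within $L^{-1/3}+C/L$ of $\theta_*$. For large $N$ none of its moves can have been rejected. Its endpoint is therefore $\theta$ plus the sum of the proposed increments. These are independent, and the first has density at most $(\sqrt{k^+}/\sigma)^d$. The probability above is at most $C(R/\sqrt t)^d(\sqrt{k^+}/\sigma)^d$, which gives (5.7). $\Box$

To bound the distortion, we parametrise each path by its *final* value. The test function is then never differentiated, so it need only be bounded.

**Lemma 4.** If $1\le t\le N$ and $\|f\|_\infty\le1$, then
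$$\big|\Gamma_t(\omega fI_{S_t})-z_t(fI_{S_t},\pi_t)\big|\lesssim\sigma^{2m}z_t.$$

**Proof:** For $t<L^2$ there is no jittering and the difference is zero. Let $t\ge L^2$, and let $\xi=(\xi_n)_{n\in\mathcal J,\,n\le t}$ be the jittering variables. For $\theta\in S_t$ and $0\le s\le1$, define
$$\vartheta_k(s)=\theta+sv_k,\qquad v_k=-\sum_{n\in\mathcal J,\ k<n\le t}\frac{\xi_n}{\sqrt n}.$$
These paths are admissible and stay within $o(1)$ of $\theta_*$. Put
$$\Psi(s)=p_0(\vartheta_0(s))\,\big(Q_{0,t}^{\vartheta(s)}f(\theta,\cdot),\tau_0\big).$$
As in Lemma 3, paths ending in $S_t$ have no rejected moves. Given $\xi$, passing from the initial to the final parameter value is thus a translation. Consequently
$$\Gamma_t(\omega fI_{S_t})=\int_{S_t}E\Big[\Psi(\sigma)\prod_nK(\xi_n)\Big]d\theta,\qquad z_t(fI_{S_t},\pi_t)=\int_{S_t}\Psi(0)\,d\theta.\tag{5.8}$$

In the notation of Lemma 1,
$$\Psi(s)=e^{\psi(s)}\big(f(\theta,\cdot),\phi_t(s)\big),\qquad\psi(s)=\log p_0(\vartheta_0(s))+\sum_{k=1}^t\log u_k(s).$$
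We have $|v_k|\le C/\sqrt{k^+}$, and $v_k=0$ if $k^+>t$. Hence $\max_k|v_k|\le1$ and $\sum_k|v_k|^2\le CJ$. Lemma 1 and A.4 give $|\psi^{(r)}|\le CL$ for $2\le r\le2m$.

Lemma 2 and (5.1) give $|\psi(s)-\psi(0)|=o(L)$, uniformly on $[0,1]$. The mean value theorem and the bound on $\psi''$ then give $|\psi'|\le CL$ as well. Since the derivatives of $\phi_t(s)$ are bounded,
$$\sup_{0\le s\le1}|\Psi^{(2m)}(s)|\lesssim e^{\psi(0)}.$$

Finally, $\Psi(s)$ is a $C^{2m}$ function of $s\xi$, so $\Psi^{(r)}(0)$ is a homogeneous polynomial of degree $r$ in $\xi$. By (3.1) and independence, its product with $\prod_nK(\xi_n)$ has mean zero for $1\le r<2m$. The product $\prod_nK(\xi_n)$ itself has mean one. Taylor's formula now shows that the two integrands in (5.8) differ by $\lesssim\omega_*\sigma^{2m}e^{\psi(0)}$. Since $\int_{S_t}e^{\psi(0)}d\theta\le z_t$, the lemma follows. $\Box$

### 5.3. Computation of the weights and resampling

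Let $\Pi_k$ be the empirical measure of the $NM$ triples $(\theta_k^{(i)},\omega_k^{(i)},x_k^{(i,j)})$, and let $\mathcal F_k$ be the history of the algorithm up to time $k$. Define
$$Z_0=1,\qquad Z_k=Z_{k-1}\,\frac1N\sum_iU_k^{(i)},\qquad W_k=Z_k\,(h_k,\Pi_k),$$
with $h_k$ as in (5.6).

**Lemma 5.** Let $F\ge0$ be bounded. Then $(W_k)_{k\le t}$ is a martingale with mean $\Gamma_t(F)$. Given constants $\zeta_0,\dots,\zeta_{t-1}>0$, let $v>0$ satisfy
$$v\ge\frac1N\Big(\|h_0\|_\infty+2a\sum_{k=1}^t\zeta_{k-1}\|h_k\|_\infty\Big).$$
Then, for $|\lambda|\le1/(2v)$,
$$E\big[e^{\lambda(W_t-\Gamma_t(F))};\ Z_k\le\zeta_k\text{ for all }k<t\big]\le\exp\big(2\lambda^2v\,\Gamma_t(F)\big).\tag{5.9}$$

**Proof:** Let $X$ be a sum of independent variables with values in $[0,\beta]$, and let $\lambda\beta<1$, with $\lambda$ of either sign. Convexity and the inequality $e^x-1\le x/(1-x)$, valid for $x<1$, give
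$$Ee^{\lambda X}\le\exp\Big(\frac{\lambda\,EX}{1-\lambda\beta}\Big).\tag{5.10}$$

Let $H^{(i)}$ be the average of $h_k$ over island $i$ after step 2(a), and put
$$\tilde W_k=\frac{Z_{k-1}}N\sum_iU_k^{(i)}H^{(i)}.$$
Averaging $U_k^{(i)}H^{(i)}$ over the inner resampling gives
$$\frac1M\sum_jg_{k,\bar\theta_k^{(i)}}(\bar x_k^{(i,j)})\,h_k(\bar\theta_k^{(i)},\bar\omega_k^{(i)},\bar x_k^{(i,j)}).$$
Averaging also over propagation and jittering gives $E[\tilde W_k|\mathcal F_{k-1}]=W_{k-1}$, for every $M$. Conditionally on everything before step 2(b), $W_k$ has mean $\tilde W_k$. This proves the martingale property.

Under these two conditionings, $\tilde W_k$ and $W_k$ respectively are sums of $N$ independent terms. On $\{Z_{k-1}\le\zeta_{k-1}\}$ all the terms lie in $[0,\beta_k]$, where $\beta_k=a\zeta_{k-1}\|h_k\|_\infty/N$. The maps $\lambda\mapsto\lambda/(1-\lambda\beta)$ compose by adding the values of $\beta$. On that event, two applications of (5.10) thus give
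$$E[e^{\lambda W_k}|\mathcal F_{k-1}]\le\exp\Big(\frac{\lambda W_{k-1}}{1-2\lambda\beta_k}\Big)\qquad\text{whenever }2\lambda\beta_k<1.$$
Iterate from $k=t$ down to $k=1$, and apply (5.10) once more to $W_0$. Since $\lambda/(1-\lambda\beta)$ increases with $\beta$, the restricted expectation of $e^{\lambda W_t}$ is at most $\exp(\lambda\Gamma_t(F)/(1-\lambda v))$. Finally, $\lambda/(1-\lambda v)-\lambda\le2\lambda^2v$. $\Box$

**Remark 2.** Lemma 5 needs only $0<g\le a$ and holds for any jittering kernel. Take $m=1$, fix $t$, and use $\zeta_k=a^k$ and $\lambda=\pm\sqrt N$. It follows that $Z_t(f,\Pi_t)-\Gamma_t(f)$ is $O(N^{-1/2})$ in $L_p$. If each particle moves with probability $O(N^{-1/2})$ per step, as assumption A.1 of Crisan and Míguez (2018) implies, then $\Gamma_t(f)-z_t(f,\pi_t)=O(N^{-1/2})$ too. Since
$$z_t|(f,\Pi_t)-(f,\pi_t)|\le|Z_t(f,\Pi_t)-z_t(f,\pi_t)|+\|f\|_\infty|Z_t-z_t|,$$
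inequality (1.1) holds with $\bar c_t=0$. This is the standard consequence of unbiasedness. It also covers Algorithm 1 at any fixed time, because no jittering occurs before time $L^2$.

### 5.4. Convergence of the errors in $L_p$

Set
$$q_t=\frac{t}{N\sigma^{d_0}},\qquad e_t=\sigma^{2m}+\sqrt{q_t},\qquad A_t(f)=\frac{Z_t\,(\omega f,\Pi_t)}{z_t}.$$

**Lemma 6.** Fix $\delta>0$. Let $t\ge1$ satisfy $e_t\le N^{-\delta}$, and let $\|f\|_\infty\le1$. Outside a negligible event:

(i) $|A_t(f)-(f,\pi_t)|\lesssim e_t$;

(ii) every $\theta_t^{(i)}$ lies in $S_t$;

(iii) $|\hat\pi_t(f)-(f,\pi_t)|\le N^\delta e_t$.

**Proof:** The hypothesis implies $t\le N$, and it holds at all earlier times too. By Lemma 3 we can choose $\Lambda=N^{o(1)}$, with $\Lambda\ge1$, such that
$$\Gamma_k(1)\le w_k:=\Lambda(k+1)^{-d/2},\qquad0\le k\le N.$$
Let $\mathcal G_t=\{Z_k\le3w_k\text{ for all }k\le t\}$, and take $0\le F\le I_{S_t}$. We have
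$$\sum_{k=0}^t\min\{(k+1)^{-d/2},(\sigma^2t)^{-d/2}\}\le CL\,t^{1-d/2}\sigma^{-d_0}.$$
For $d\le2$ this follows from the first entry of the minimum. For $d\ge3$, split the sum at $k+1=\sigma^2t$.

By (5.7), Lemma 5 therefore applies with $\zeta_k=3w_k$ and $v=N^{o(1)}w_tq_t$. Since $q_t\le N^{-2\delta}$, we have $9L^2v\le w_t$ for large $N$. Taking $\lambda=\pm L/\sqrt{w_tv}$ in (5.9) and using Markov's inequality,
$$\mathbb P\big(|W_t-\Gamma_t(F)|>3L\sqrt{w_tv},\ \mathcal G_{t-1}\big)\le2e^{-L^2}.\tag{5.11}$$
The threshold in (5.11) is at most $w_t$, and it is $\lesssim z_t\sqrt{q_t}$ by (5.3).

The variable $Z_t(I_{S_t^c},\Pi_t)$ has negligible mean, by Lemmas 3 and 5. Outside a negligible event, therefore,
$$Z_t\,(I_{S_t^c},\Pi_t)\le N^{-d-2}\le w_t.\tag{5.12}$$
Together with (5.11) for $F=I_{S_t}$, this shows that $\mathcal G_{t-1}\setminus\mathcal G_t$ is negligible. The event $\mathcal G_0$ is certain. Summing over at most $N$ times, we conclude that $\mathcal G_t^c$ is negligible.

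Apply (5.11) to the positive and negative parts of $\omega fI_{S_t}/\omega_*$, which are bounded by one on all reachable states. Adding the errors in (5.12), Lemma 4 and (5.3) proves (i).

Taking $f=1$ in (i) gives $A_t(1)=1+o(1)$. Hence $Z_t\ge z_t/(2\omega_*)\gtrsim N^{-d/2}$. By (5.12), the fraction of islands outside $S_t$ is less than $1/N$, which proves (ii).

The ratio (3.2) equals $A_t(f)/A_t(1)$, so its distance from $\bar f=(f,\pi_t)$ is $\lesssim e_t$. It remains to account for the projection. Let $x=N^\delta e_t/2\le1$. The function $(f-\bar f+x)_+$ is bounded by 3, and its integral under $\pi_t$ is at least $x$. By (i), outside a negligible event it is nonzero at some particle, so some particle has $f>\bar f-x$. In the same way, some particle has $f<\bar f+x$. The projection interval is thus within $x$ of $\bar f$, and projecting adds at most $x$ to the error. This proves (iii). $\Box$

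**Theorem 1.** Assume A.1–A.4. For all $p\ge1$ and $\delta>0$ there is $C<\infty$ such that, for all $N\ge3$, $M\ge1$, $\sigma\in(0,1]$ and bounded measurable $f$,
$$\Bigg\|\sup_{t\ge1}\frac{|\hat\pi_t(f)-(f,\pi_t)|}{\sigma^{2m}+\sqrt{t/(N\sigma^{d_0})}}\Bigg\|_p\le CN^\delta\|f\|_\infty.$$

**Proof:** Let $\|f\|_\infty\le1$. The numerator is at most 2, so each ratio is at most $2\sqrt N$. This covers any bounded range of $N$. At times with $e_t>N^{-\delta}$ the ratio is at most $2N^\delta$. There are at most $N$ other times. By Lemma 6 and a union bound, the ratio is at most $N^\delta$ at all of them, outside a negligible event. That event contributes a negligible amount to the norm. $\Box$

If $\sigma=(T/N)^{1/(4m+d_0)}$, both terms of $e_T$ equal $(T/N)^\alpha$, which gives Result 2. With $T=1$ we get $e_t\le2\sqrt t\,N^{-\alpha}$ for every $t\ge1$, which gives Result 1.

### 5.5. Convergence over the infinite horizon

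**Theorem 2.** Assume A.1–A.4 and let $\sigma=N^{-1/(4m+d_0)}$. For all $p\ge1$ and $\delta>0$ there is $C<\infty$ such that, for all $N\ge3$, $M\ge1$ and 1-Lipschitz $h:D\to\mathbb R$,
$$\Big\|\sup_{t\ge1}|\hat\pi_t(h)-(h,\mu_t)|\Big\|_p\le CN^{-\alpha+\delta}.$$

**Proof:** The error never exceeds the diameter of $D$, so we may take $N$ large and discard negligible events. We may also assume that $h(\theta_*)=0$ and $\delta<\alpha$. Let $T=\lfloor N^{2\alpha-2\delta}/4\rfloor$, so that $e_t\le N^{-\delta}$ for $t\le T$.

For $t\le T$, let $\tilde h_t$ be $h$ truncated at the levels $\pm R/\sqrt t$. It agrees with $h$ on $S_t$. Lemma 6(ii) gives $\hat\pi_t(h)=\hat\pi_t(\tilde h_t)$, and (5.3) shows that $(h-\tilde h_t,\mu_t)$ is negligible. By Lemma 6(iii) and a union bound, simultaneously for all $t\le T$,
$$|\hat\pi_t(h)-(h,\mu_t)|\le\frac{2R}{\sqrt t}N^\delta e_t\le4RN^{-\alpha+\delta}.$$

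For $t>T$, every parameter particle descends from one that was in $S_T$ at time $T$. By (5.5) it lies within $CR/\sqrt T$ of $\theta_*$, whatever happens after time $T$. The projection in the definition of $\hat\pi_t$ gives $|\hat\pi_t(h)|\le CR/\sqrt T$. By (5.4), $|(h,\mu_t)|\le Cb_t/\sqrt t\le Cb_T/\sqrt T$.

In both ranges the error is at most $CN^{-\alpha+2\delta}$. Since $\delta$ was arbitrary, the theorem follows. $\Box$

### 5.6. Lower bounds

The first bound shows that the exponent $1/2$ approached in Result 1 is the limit for Algorithm 1. It uses the identity for pairs of distinct lineages that is familiar from variance calculations (Cérou et al., 2011; Lee and Whiteley, 2018).

**Proposition 2.** Assume A.1–A.4, fix $\delta>0$ and let $N$ be large. Suppose that $t+1\in\mathcal J$ and $e_t\le N^{-\delta}$. If $\mu_t(B)=1/2$ and $h=I_B-I_{B^c}$, then for every $M$,
$$\|\hat\pi_t(h)-(h,\mu_t)\|_2\ge\tfrac13\sqrt{t/N}.$$

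**Proof:** Let $\nu=\min\{k:Z_k>3w_k\}$. By the proof of Lemma 6, $\{\nu\le t\}$ is negligible. Let $V_k$ and $V_k'$ be the martingales $W_k/z_t$ for $F=\omega I_{B\cap S_t}$ and $F=\omega I_{B^c\cap S_t}$, stopped at $\nu$.

Since $Z_k\le aZ_{k-1}$, (5.3) and (5.7) bound both martingales by a fixed power of $N$. By Lemma 6(i), $V_t$ and $V_t'$ are within $o(1)$ of $1/2$ in $L_2$. The same holds for their conditional expectations $V_k$ and $V_k'$, uniformly in $k\le t$.

There is no jittering in $(s,t]$, where $s=(t+1)/L\le t/2$. At such a step $k$, the two martingales are carried by disjoint, $\mathcal F_{k-1}$-measurable sets of islands. Step 2(a) therefore preserves the conditional mean of their product. Step 2(b) multiplies it by $1-1/N$, because the $N$ diagonal terms vanish. Hence
$$E[V_kV_k']-E[V_{k-1}V_{k-1}']=-\frac1NE[V_{k-1}V_{k-1}';\,\nu\ge k]=-\frac{1+o(1)}{4N}.$$
The second moments of $V_k$ and $V_k'$ are nondecreasing, so
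$$E(V_t-V_t')^2\ge(1+o(1))\frac{t-s}{2N}\ge(1+o(1))\frac{t}{4N}.$$
Outside a negligible event, all particles lie in $S_t$ and both $V_t$ and $V_t'$ are $1/2+o(1)$. The projection is then inactive and $\hat\pi_t(h)=(V_t-V_t')/(V_t+V_t')$. Since $(h,\mu_t)=0$, the claim follows. $\Box$

**Proposition 3.** Assume A.1–A.4 and $d\ge4$. Run the nested particle filter with the kernel $(1-\epsilon_N)\delta_{\theta'}+\epsilon_N\kappa^{\theta'}$ at every step, where $0\le\epsilon_N\le N^{-1/2}$ and the $\kappa^{\theta'}$ have densities bounded uniformly in $\theta'$ and $N$. Fix $\delta>0$, and set $t=\lceil N^{2/d+3\delta}\rceil$ and $r=N^{-1/d-\delta}$. As $N\to\infty$, uniformly in $M$:

(i) the $L_1$ error at time $t$ for the indicator of $\{|\theta-\theta_*|\le r\}$ tends to one;

(ii) the $L_1$ error at time $t$ for $h(\theta)=|\theta-\theta_*|$ is eventually at least $r/2$.

**Proof:** Each parameter value present at time $t$ was drawn from $\mu_0$ or from some $\kappa^{\theta'}$. Since $\epsilon_N\le N^{-2/d}$, the expected number of such draws within distance $r$ of $\theta_*$ is at most
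$$CN(1+\epsilon_Nt)\,r^d\le CN^{-(d-3)\delta}.$$
With probability tending to one, no particle lies in that ball. By (5.4), the posterior mean of $|\theta-\theta_*|$ is $o(r)$. Both claims follow. $\Box$

## 6. An example

Let $X_t\in\{0,1\}^d$ have independent coordinates, the $i$th of which flips with probability $\theta_i$ at each step. Each coordinate is observed with error probability $1/4$, independently. Take the uniform prior on $D=[1/10,2/5]^d$.

All transition probabilities are polynomials in $\theta$ and are at least $10^{-d}$. All likelihoods are at least $4^{-d}$. Thus A.1, A.2 and A.4 hold for every $m$. In stationarity, two successive observations of coordinate $i$ differ with probability $3/8+\theta_i/4$. Proposition 1 then gives A.3 almost surely, for every interior $\theta_*$.

For $d=10$ the results are as follows, up to arbitrarily small powers of $N$. The two columns for Algorithm 1 use the bandwidths of Results 2 and 3, respectively.

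| Scheme | Horizon for bounded test functions | Time-uniform error for Lipschitz test functions |
|---|---|---|
| Mixture kernel of Proposition 3 | at most $N^{1/5}$ | at least $N^{-1/10}$ |
| Algorithm 1, $m=1$ (no marks) | at least $N$ | at most $N^{-1/6}$ |
| Algorithm 1, $m=2$ | at least $N$ | at most $N^{-1/4}$ |
| Algorithm 1, $m=8$ | at least $N$ | at most $N^{-2/5}$ |

## 7. Conclusions

For smooth, strongly mixing models and data that identify the parameter, scheduled jittering lets the nested particle filter follow the posterior for nearly $N$ steps, in any dimension and with any $M$. With signed marks and enough smoothness, the error is within an arbitrarily small power of $N$ of $\sqrt{t/N}$ for bounded test functions. For Lipschitz functions of the parameter it is within such a power of $N^{-1/2}$, over the whole infinite run.

The constants depend on the observations and may grow quickly with $d$, $m$ and $1/\delta$, so we make no claim about moderate sample sizes. Assumption A.1 excludes most models with unbounded state spaces, including the Lorenz system simulated by Crisan and Míguez. Proposition 2 concerns Algorithm 1 only, and we have not shown that $\alpha$ is optimal for fixed $m$ when $d\ge3$.

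## Appendix A. Proof of Lemma 1

Part (i) follows by applying A.1 to the first transition in $Q^\vartheta_{k,l}$.

For (ii), note that $Q^\vartheta_{k,l}(x,\cdot)/Q^\vartheta_{k,l}1(x)$ is the product of the $l-k$ Markov kernels proportional to
$$\tau_{i,\vartheta_i}(dx'|x)\,g_{i,\vartheta_i}(x')\,Q^\vartheta_{i,l}1(x'),\qquad k<i\le l.$$
For each of them, the law from one starting point dominates $a^{-2}$ times the law from any other. Each therefore contracts oscillations by $\rho=1-a^{-2}$.

Let $\Phi_{k,l}(\gamma)=\gamma Q^\vartheta_{k,l}/(Q^\vartheta_{k,l}1,\gamma)$. At a probability measure $\gamma$, its derivative in a signed direction $\beta$ satisfies
$$\big(f,\mathrm D\Phi_{k,l}(\gamma)\beta\big)=\frac{\big(Q^\vartheta_{k,l}[f-(f,\Phi_{k,l}(\gamma))],\beta\big)}{(Q^\vartheta_{k,l}1,\gamma)}.$$
By (i) and the contraction, this derivative has operator norm at most $2a\rho^{l-k}$.

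Put $\bar v_k=\max_{1\le i\le k}\rho^{(k-i)/(4m)}|v_i|$ and $\bar v_0=0$. Then $\bar v_i\le\rho^{-(k-i)/(4m)}\bar v_k$ for $i\le k$. We prove by induction on $r\le2m$ that $\|\phi_k^{(r)}\|\le C\bar v_k^{\,r}$.

Consider the one-step map $\Phi_{k-1,k}$ as a function of $s$ and of the measure. By A.1 and A.2, each of its mixed derivatives of total order at most $2m$, with $i$ differentiations in $s$, is bounded by $C|v_k|^i$. The chain rule gives
$$\phi_k^{(r)}=\mathrm D\Phi_{k-1,k}(\phi_{k-1})\,\phi_{k-1}^{(r)}+E_k.$$
Here $E_k$ is a finite sum of such mixed derivatives, applied to derivatives of $\phi_{k-1}$ whose orders are below $r$ and add up to $r-i$. The induction hypothesis, which is not needed for $r=1$, gives $\|E_k\|\le C\bar v_k^{\,r}$. Since $\phi_0$ does not depend on $s$,
$$\|\phi_k^{(r)}\|\le C\sum_{i\le k}\rho^{k-i}\bar v_i^{\,r}\le C\bar v_k^{\,r}\sum_{i\le k}\rho^{(k-i)/2}\le C\bar v_k^{\,r}.$$

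Differentiating $u_k(s)$ and using $u_k\ge a^{-1}$ gives $|(\log u_k)^{(r)}|\le C\bar v_k^{\,r}$. To finish, note that $\bar v_t\le\max_{k\le t}|v_k|$ and $\sum_{k\le t}\bar v_k^{\,r}\le C\sum_{k\le t}|v_k|^r$. $\Box$

## Appendix B. Proof of Proposition 1

By A.1, $\tau_\theta$ contracts measures of total mass zero by the factor $\rho_0=1-a^{-1}$. It has a unique invariant law $\eta_\theta$, which is Lipschitz in $\theta$ by A.2. By Lemma 1, $\phi_{k,\theta}$ is also Lipschitz, uniformly in $k$ and in the observations. Changing $\theta$ in one factor at a time shows that $(\phi_{k,\theta}-\eta_\theta)\tau_\theta^n$ has norm and Lipschitz constant at most $Cn\rho_0^n$, for $n\ge1$.

Under $\theta$, the conditional law of $Y_{k+n+1:k+n+n_0}$ given $y_{1:k}$ is therefore $\mathsf P_\theta$ plus a remainder with Lipschitz constant at most $Cn\rho_0^n$. Fix $n$ large and put $n_1=n+n_0$. For every past, the conditional laws of the next $n_1$ observations under $\theta$ and $\theta_*$ are then at distance at least $c|\theta-\theta_*|$. Pinsker's inequality gives
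$$E_{\theta_*}[\ell_{k,k+n_1}(\theta)\mid Y_{1:k}]\le-c|\theta-\theta_*|^2.\tag{B.1}$$

Let $\mathcal M_i(\theta)$ be the sum, over the first $i$ blocks of length $n_1$, of the block log-likelihood ratio minus its conditional mean. Then $\mathcal M_i(\theta_*)=0$. By Lemma 1, $\nabla\mathcal M_i(\theta)$ is a martingale whose increments are bounded and Lipschitz in $\theta$.

For each $r\ge0$ choose a $2^{-r}$-net of $D$ with at most $C2^{rd}$ points. For $r\ge1$, link each point to a nearest point of the preceding net. Let $u\ge1$ and $I\ge1$. By the maximal Azuma–Hoeffding inequality, the probability that $\nabla\mathcal M_i$ changes by more than $C2^{-r}(u+r)\sqrt I$ along a given link of level $r$, for some $i\le I$, is at most $Ce^{-(u+r)^2}$. The same bound with $r=0$ applies to the values on the first net. Summing over all links and using continuity,
$$\mathbb P\Big(\max_{i\le I}\sup_\theta|\nabla\mathcal M_i(\theta)|>Cu\sqrt I\Big)\le Ce^{-u^2}.$$

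Take $I=2^j$ and $u^2=2\log j$, for $j\ge2$. By the Borel–Cantelli lemma and the convexity of $D$, there is almost surely a finite $C'$ such that
$$|\mathcal M_i(\theta)|\le C'\sqrt{i\log\log(i+16)}\,|\theta-\theta_*|\qquad\text{for all }i,\theta.$$
An interval $(k,l]$ consists of at least $(l-k)/n_1-2$ complete blocks and at most $2n_1$ further steps. By Lemma 1, the further steps contribute at most $C|\theta-\theta_*|$ to $\ell_{k,l}(\theta)$. Applying (B.1) to the complete blocks, and using the boundedness of $D$, gives A.3. $\Box$
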